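\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{parskip}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\E{{\mathbb E}}
\newcommand\R{{\mathbb R}}
\newcommand\I{{\mathbb I}}
\newcommand\Sp{{\mathbb S}}
\newcommand\LL{{\mathcal L}}
\newcommand\GG{{\mathcal G}}
\newcommand\DD{{\mathcal D}}
\newcommand\N{{\mathcal N}}
\newcommand\x{{\bf x}}
\newcommand\y{{\bf y}}
\newcommand\z{{\bf z}}
\newcommand\e{{\bf e}}
\newcommand\f{{\bf f}}
\newcommand\beps{{\bm\varepsilon}}
\DeclareMathOperator\Tr{Tr}
\DeclareMathOperator\diag{diag}

\begin{document}

\title{The End State of Feature Learning\\ with a Minibatch Ridge Readout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Furtlehner's model of feature learning, the features follow a gradient flow while the last layer solves a ridge regression on each minibatch. We determine where this process ends, when the features can interpolate every batch of a finite training set and the labels receive some fresh noise at each visit. The normalized features converge to a global minimizer of the mean interpolation cost. This holds for a linear feature matrix of full column rank at any ridge, and for a sufficiently wide layer of analytic homogeneous neurons at sufficiently small ridge. A distribution-free inequality then compares the minimizer with the kernel that interpolates pure noise at least cost. If that kernel is well conditioned and the signal costs much less than the noise, the final predictor is asymptotically the signal plus the interpolant of the batch noise by that kernel.

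For linear features and Gaussian inputs with spectrum $i^{-a}$ in large enough dimension, the test error tends to $(a+1)\sigma^2$ in the successive limits of long time, large training set and large batch. The known value for fixed features and $a>1$ is $a\sigma^2$. On the standard example of benign overfitting, learned features give $2\sigma^2$. For two-layer networks with a bounded analytic activation on the sphere in dimension $D$, the batch-averaged predictor learns every target of bounded variation norm from $D\,\mathrm{polylog}\,D$ noisy samples, without early stopping or any penalty on the features. We give no bound on the time or width required.
\end{abstract}

\section{Introduction}

A regression model with more parameters than samples can fit noisy labels exactly and still predict well. For features fixed in advance this is well understood. The test error is governed by the spectrum of the population matrix, which is the covariance of the features, and by the way the signal is spread over its modes. Some slowly decaying spectra give benign overfitting, meaning that the test error tends to the noise level $\sigma^2$~\cite{BLLT}. For a spectrum $i^{-a}$ with $a>1$, the random matrix formula for the error gives $a\sigma^2$~\cite{Mallinar}. A neural network, however, chooses its own features, and one would like to know which ones it ends up with and how well they generalize.

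Furtlehner~\cite{Furt} proposed a process in which this question can be posed cleanly. The last layer, or readout, solves a ridge regression on a batch of $N$ samples, and the features descend the resulting loss. For a linear feature matrix and isotropic inputs he derived, by a non-rigorous random matrix computation, a closed system for the spectrum and the alignment. It has a fast stage, which aligns the features with the signal, and a slow stage, which may lead to overfitting. He could follow the slow stage only by forcing the spectrum to keep one or two degenerate levels. This left open where the unconstrained process ends, whether isolated modes appear, and what changes with a nonlinear architecture.

Eliminating the readout is the variable projection method~\cite{GP}. Its convergence for two-layer networks has been studied with the readout fitted on all the data~\cite{MB,TS,BPV}. Galashov et al.~\cite{Galashov} prove convergence in the kernel regime, and observe that a readout refitted on small batches performs poorly. The convex problem that we meet below is one of kernel learning~\cite{MP}, or of multi-task feature learning~\cite{AEP} with one task per batch. In the multi-task setting there are upper bounds on the risk~\cite{BKF}, and exact asymptotics for representations chosen to minimize the test error~\cite{Sun}. It is also known that learned features can generalize worse than fixed ones~\cite{Petrini}. We know of no earlier determination of the test error at the end of the unconstrained minibatch process.

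Our main result is that the final predictor on a batch has the form
\begin{equation}\label{eq:main}
\hat f\ \approx\ f+h^\circ ,
\end{equation}
where $f$ is the signal and $h^\circ$ interpolates the noise of the batch with the kernel that does so at least mean cost. The signal is recovered and otherwise drops out of the problem. Such a splitting into a simple part and a part that absorbs the noise is known for fixed kernels, and was put forward in~\cite{BMR} as a picture of deep learning. Here it is proved for learned features, and the second part is identified.

Section~\ref{sec:model} defines the process and the interpolation cost. Section~\ref{sec:static} proves~\eqref{eq:main} for minimizers of this cost, provided the signal costs much less than the noise and the comparison kernel is well conditioned (Theorem~\ref{thm:split}). The proof needs no random matrix theory for the learned features, so isolated modes cause no difficulty. Section~\ref{sec:dyn} shows that the flow reaches such a minimizer (Theorem~\ref{thm:dyn}). For this we assume a finite training set, fresh label noise of any positive variance, and enough width, together with a small ridge if the neurons are nonlinear. Section~\ref{sec:special} treats two cases. For linear features and Gaussian inputs the comparison kernel is given by water-filling, which leads to the law $(a+1)\sigma^2$ in an iterated limit (Theorem~\ref{thm:free}). For two-layer networks with a bounded analytic activation on the sphere it is the untrained isotropic kernel, and~\eqref{eq:main} holds on training sets of polynomial size (Theorem~\ref{thm:net}).

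\section{From ridge regression to an interpolation cost}\label{sec:model}

\subsection{The learning process}

A neuron is a function $\phi(\x|\theta)$ which is positively homogeneous of degree one in $\theta\in\R^D$, $D\ge2$, and real analytic for $\theta\ne0$. A feature layer is a finite measure $\pi$ on $\R^D$ with finite second moment. Its kernel is
\[
K(\x,\x')=\int\phi(\x|\theta)\phi(\x'|\theta)\,d\pi(\theta).
\]
In the \emph{free model} of~\cite{Furt}, $\phi(\x|\theta)=\theta^t\x$ and $\pi$ counts the rows of an $N_f\times D$ matrix $F$, so that $K(\x,\x')=\x^tF^tF\x'$. In a \emph{two-layer network}, $\phi(\x|\theta)=|\theta|\,\varphi(\theta^t\x/|\theta|)$ with an analytic activation $\varphi$. Each neuron then has a trainable direction and a trainable gain.

The training set consists of $M$ inputs, each with a frozen noise value $\xi$. A batch $B$ is a uniformly random ordered list of $N\ge2$ distinct elements of it, with labels
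\[
y_s=f(\x_s)+\varepsilon_s,\qquad \varepsilon_s=\xi_s+\zeta_s,\qquad s=1,\dots,N.
\]
The fresh noise $\zeta_s\sim\N(0,\varsigma^2)$, with $\varsigma>0$, is drawn independently at each visit. We write $\E$ for the average over $B$ and $\zeta$. Sections~\ref{sec:cost}--\ref{sec:static} apply equally to \emph{streaming data}, where the $\x_s$ are i.i.d.\ and $\xi=0$.

Let $\phi_B(\theta)\in\R^N$ be the values of a neuron on the batch, and $K_B$ the kernel matrix. For a ridge $\lambda\ge0$, the readout $w$ minimizes
\[
\int w^2d\pi+\frac1\lambda\sum_{s=1}^N\Bigl(y_s-\int w(\theta)\phi(\x_s|\theta)\,d\pi\Bigr)^2,
\]
where $\lambda=0$ means exact interpolation. The solution is $w(\theta)=\e^t\phi_B(\theta)$, with $\e=(\lambda\I+K_B)^{-1}\y$, and the minimum is $\y^t\e$. The neurons follow the gradient flow of $\LL/2$, where $\LL=\E[\y^t\e]$:
\begin{equation}\label{eq:flow}
\dot\theta=\tfrac12\nabla V(\theta),\qquad V(\theta)=\E\bigl[(\e^t\phi_B(\theta))^2\bigr].
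\end{equation}
In the free model this reads $\dot F=F\,\E[X^t\e\e^tX]$, where $X$ has rows $\x_s^t$. The system of~\cite{Furt} is obtained from a large-size approximation of $\LL$, with coupling $\alpha=N/\lambda$. We work with $\LL$ itself.

\subsection{Normalized features}\label{sec:cost}

Put $R^2=\int|\theta|^2d\pi$. Let $\nu$ be the law of $\omega=\theta/|\theta|$ under $|\theta|^2d\pi/R^2$, a probability measure on the unit sphere $\Sp$. Then $K=R^2K^\nu$, where $K^\nu$ is the kernel of $\nu$. The \emph{interpolation cost} and the associated potential are
\[
\ell(\nu)=\E\bigl[\y^t(K^\nu_B)^{-1}\y\bigr],\qquad
V^\nu(\omega)=\E\bigl[(\y^t(K_B^\nu)^{-1}\phi_B(\omega))^2\bigr].
\]
We set $\ell=\infty$ if $K_B^\nu$ is singular with positive probability. The cost is convex and lower semicontinuous, so it attains its minimum $\ell^*$. The following criterion is of the type used in optimal design~\cite{KW}.

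\begin{lemma}\label{lem:opt}
A measure $\nu$ of finite cost is a minimizer if and only if $V^\nu\le\ell(\nu)$ on $\Sp$.
\end{lemma}

\begin{proof}
Write $Q=(K_B^\nu)^{-1}$. By the Sherman--Morrison formula, the cost of $(\nu+u\delta_\omega)/(1+u)$ is
\[
(1+u)\Bigl(\ell(\nu)-u\,\E\,\frac{(\y^tQ\phi_B(\omega))^2}{1+u\,\phi_B(\omega)^tQ\phi_B(\omega)}\Bigr).
\]
If $\nu$ is a minimizer, the last expectation is at most $\ell(\nu)$. Letting $u\downarrow0$ gives $V^\nu(\omega)\le\ell(\nu)$ by monotone convergence. Conversely, Cauchy--Schwarz gives $\ell(\nu)^2\le\ell(\nu')\int V^\nu d\nu'$ for every $\nu'$ of finite cost.
\end{proof}

We measure the signal by its variation norm~\cite{Bach}:
\[
\|f\|_{\rm var}=\inf\Bigl\{|m|(\Sp):\ f=\int_\Sp\phi(\cdot|\omega)\,dm(\omega),\ m\text{ a signed measure}\Bigr\}.
\]
In the free model, $f(\x)=\f^t\x$ has variation norm $|\f|$.

\subsection{Test-train relation}

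Let $\hat f$ be the minimum-norm interpolant of the first $N-1$ samples of the batch for a kernel $K$. Block inversion gives
\begin{equation}\label{eq:loo}
r:=y_N-\hat f(\x_N)=v\,(K_B^{-1}\y)_N,\qquad v:=1/(K_B^{-1})_{NN}\le K(\x_N,\x_N).
\end{equation}
This is the ridgeless form of the sample-wise relation in~\cite[Section 3.1]{Furt}. Because we use it, our results on prediction concern the readout fitted on $N-1$ samples.

\section{Signal-noise decomposition of the end state}\label{sec:static}

Let $\nu^*$ be a minimizer of $\ell$, with $\ell^*<\infty$, kernel $K^*$ and $\e^*=(K_B^*)^{-1}\y$. We compare it with a reference probability measure $\nu^\circ$, whose kernel $K^\circ$ is applied to the noise alone:
\[
\e^\circ=(K_B^\circ)^{-1}\beps,\qquad \ell^\circ=\E[\beps^t\e^\circ],\qquad V^\circ(\omega)=\E\bigl[(\e^{\circ t}\phi_B(\omega))^2\bigr].
\]
Let $\hat f$ be the $K^*$-interpolant of $y_1,\dots,y_{N-1}$, and $h^\circ$ the $K^\circ$-interpolant of $\varepsilon_1,\dots,\varepsilon_{N-1}$. We write $(r^*,v^*)$ and $(r^\circ,v^\circ)$ for the corresponding quantities in~\eqref{eq:loo}, and $m_B$ for the smallest eigenvalue of $K_B^\circ$.

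\begin{theorem}\label{thm:split}
Suppose that $\beta=\|f\|_{\rm var}$ and $\ell^\circ$ are finite, and that $V^\circ\le(1+\eta)\ell^\circ$ on $\Sp$ for some $\eta\ge0$. Put
\[
\delta=\eta+\frac{4\beta}{\sqrt{\ell^\circ}}+\frac{\beta^2}{\ell^\circ}.
\]
\begin{enumerate}
\item[(a)] We have $\sqrt{\ell^\circ/(1+\eta)}-\beta\le\sqrt{\ell^*}\le\sqrt{\ell^\circ}+\beta$, and
\begin{equation}\label{eq:dual}
\E\bigl[(\e^*-\e^\circ)^tK_B^\circ(\e^*-\e^\circ)\bigr]\le\delta\,\ell^\circ .
\end{equation}
\item[(b)] The two factors of the test residual~\eqref{eq:loo} satisfy
\begin{equation}\label{eq:two}
\E\bigl[m_B(e_N^*-e_N^\circ)^2\bigr]\le\frac{\delta\ell^\circ}{N},\qquad
\E\Bigl[m_B\Bigl(\frac1{v^*}-\frac1{v^\circ}\Bigr)^2\Bigr]\le\frac{\delta\ell^\circ}{N\varsigma^2}.
\end{equation}
\item[(c)] Let $v_0=N\varsigma^2/\ell^\circ$. Along any sequence of problems with $\varsigma$ fixed, $\delta\to0$, and $v_0/m_B$, $v^\circ/v_0$ and $r^\circ$ bounded in probability,
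\[
\hat f(\x_N)-f(\x_N)-h^\circ(\x_N)\longrightarrow0\quad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

If $\nu^\circ$ minimizes the cost of the noise, Lemma~\ref{lem:opt} gives $\eta=0$. Then $\delta$ is small as soon as the cost $\beta^2$ of the signal is small compared with the cost $\ell^\circ$ of the noise. Note that the conditions in (c) involve the reference kernel and not the learned one.

\begin{proof}
(a) Let $\e$ be any random vector such that $\E(\e^t\phi_B(\omega))^2\le A$ for all $\omega\in\Sp$. Write $f_B$ for the values of $f$ on the batch. Integration over $\omega$ and Cauchy--Schwarz give, for every probability measure $\nu$ and random vector $\z$,
\begin{equation}\label{eq:cs}
\E[\e^tK_B^\nu\e]\le A,\qquad
\E|\e^tf_B|\le\beta\sqrt A,\qquad
\E|\e^t\z|\le\sqrt{A\,\E[\z^t(K_B^\nu)^{-1}\z]}.
\end{equation}
By Lemma~\ref{lem:opt} this applies to $\e^*$ with $A=\ell^*$. By assumption it applies to $\e^\circ$ with $A=(1+\eta)\ell^\circ$. Hence
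\[
\ell^*=\E[\e^{*t}(f_B+\beps)]\le\sqrt{\ell^*}\bigl(\beta+\sqrt{\ell^\circ}\bigr),\qquad
\ell^\circ=\E[\e^{\circ t}(\y-f_B)]\le\sqrt{(1+\eta)\ell^\circ}\bigl(\sqrt{\ell^*}+\beta\bigr),
\]
which are the bounds on $\ell^*$. We also get $\E[\e^{*t}\beps]\ge\ell^*-\beta\sqrt{\ell^*}$. The left side of~\eqref{eq:dual} is therefore
\[
\E[\e^{*t}K_B^\circ\e^*]-2\E[\e^{*t}\beps]+\ell^\circ
\ \le\ \ell^\circ+\beta^2-\bigl(\sqrt{\ell^*}-\beta\bigr)^2 .
\]
Put $x=\sqrt{\ell^*}-\beta$ and $x_0=\sqrt{\ell^\circ/(1+\eta)}$. Since $x\ge x_0-2\beta$, we have $x^2\ge x_0^2+2x_0(x-x_0)\ge x_0^2-4\beta x_0$. This proves~\eqref{eq:dual}.

(b) The first inequality follows from~\eqref{eq:dual}, because the samples are exchangeable. For the second, let $\Delta=(K_B^*)^{-1}-(K_B^\circ)^{-1}$. Given $B$, the vector $\e^*-\e^\circ$ is a constant plus $\Delta\bm\zeta$. So~\eqref{eq:dual} implies $\varsigma^2\,\E[m_B\Tr\Delta^2]\le\delta\ell^\circ$. Keep only the diagonal entries of $\Delta$ and use exchangeability again.

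(c) The quantity in question is $r^\circ-r^*$, and by~\eqref{eq:loo}
\[
\frac{v_0}{v^*}(r^*-r^\circ)=v_0(e_N^*-e_N^\circ)-\Bigl(\frac{v_0}{v^*}-\frac{v_0}{v^\circ}\Bigr)r^\circ .
\]
By (b) and the bound on $v_0/m_B$, both $v_0(e_N^*-e_N^\circ)$ and $v_0/v^*-v_0/v^\circ$ tend to zero in probability. Hence the right side tends to zero, while $v_0/v^*$ is bounded away from zero in probability.
\end{proof}

\section{Learning dynamics of the feature layer}\label{sec:dyn}

We now show that the flow reaches a minimizer. In this section the training set is finite and its frozen labels are arbitrary. We put $b=\varsigma^2/\binom MN$.

\begin{theorem}\label{thm:dyn}
Suppose that the initial kernel is invertible on every batch, and that one of the following holds.
\begin{enumerate}
\item[(i)] The model is free, $F_0$ has rank $D$, and $\lambda\ge0$ is arbitrary.
\item[(ii)] The measure $\nu_0$ has full support on $\Sp$, and $2\lambda\LL_0<b$.
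\end{enumerate}
Then the flow~\eqref{eq:flow} exists for all times, $\nu_t$ converges weakly to a minimizer of $\ell$, and $R_t^4\sim4\ell^*t$. In case (ii), if $\pi_0$ is a probability measure, the same conclusions hold almost surely for all large $N_f$ when $\pi_0$ is replaced by the empirical measure of $N_f$ independent draws from it.
\end{theorem}

Since $\lambda/R_t^2\to0$, the ridge readout converges to the $K^*$-interpolant. The inequality in (ii) holds for $\lambda=0$. It also holds for any $\lambda$ if the initial features are large enough, because $\LL_0\le\ell(\nu_0)/R_0^2$.

The proof adapts tools developed for classification. A monotone normalized loss was used by Lyu and Li~\cite{LyuLi}, and a \L ojasiewicz-type inequality by Ji and Telgarsky~\cite{JT}. The instability argument is that of Chizat and Bach~\cite{CB18,CB20}, who assume convergence of the flow.

\subsection{Macroscopic equations}\label{sec:macro}

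The fresh noise contributes $\varsigma^2\,\E\Tr(\lambda\I+K_B)^{-1}$ to $\LL$. It therefore acts as a barrier: for every batch,
\begin{equation}\label{eq:barrier}
\|(\lambda\I+K_B)^{-1}\|\le\LL/b .
\end{equation}
The products $\phi(\x|\theta)\phi(\x'|\theta)$ have Lipschitz gradients in $\theta$. So~\eqref{eq:flow} is a locally Lipschitz equation in $L^2(\pi_0;\R^D)$. Since $\LL$ decreases, \eqref{eq:barrier} bounds the resolvents, and the solution is global. By Gronwall's lemma applied to a coupling, it depends continuously on $\pi_0$ in the Wasserstein distance $W_2$ on bounded time intervals.

Case (i) reduces to case (ii). Let $s_{\min}>0$ be the least eigenvalue of $XX^t$ over all batches. Then
\[
\frac d{dt}\log\det F^tF=2\,\E|X^t\e|^2\ge2s_{\min}\frac{\LL^2}{\E|\y|^2},\qquad
\frac d{dt}R^2=2\,\E[\e^tK_B\e]\le2\LL_0 .
\]
As $\det F^tF\le R^{2D}$, this gives $\int_0^t\LL^2=O(\log t)$, so $\LL\downarrow0$. At a time when $2\lambda\LL<b$, replace $\pi$ by the Gaussian law $\N(0,F^tF)$. Its directions have full support. The flow is linear in $\theta$, so the replacement does not change the later values of $K$, $R$ or $\ell$. Convergence of $\nu_t$ for the original layer is given by Section~\ref{sec:conv}, which does not use the support.

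From now on we assume $2\lambda\LL_0<b$. Put $u^2=\lambda/R^2$, and redefine $\e$ and $V$ with the kernel $K^\nu$ and the ridge $u^2$. The normalized loss is
\[
H(\nu,u)=\E[\y^t\e]=R^2\LL,\qquad\text{and we put}\quad \bar V=\int Vd\nu=H-u^2\,\E|\e|^2 .
\]
Use the time $d\tau=dt/R^4$, with derivatives denoted by primes, and let $\nabla$ be the gradient on $\Sp$. By homogeneity, \eqref{eq:flow} becomes
\begin{equation}\label{eq:polar}
\omega'=\tfrac12\nabla V(\omega),\qquad(\log|\theta|^2)'=2V(\omega),\qquad(\log R^2)'=2\bar V .
\end{equation}
Consequently, for $\psi\in C^1(\Sp)$,
\begin{equation}\label{eq:weak}
\Bigl(\int\psi\,d\nu\Bigr)'=\int\Bigl[\tfrac12\nabla\psi\cdot\nabla V+2\psi(V-\bar V)\Bigr]d\nu .
\end{equation}
The first variation of $H$ in $\nu$ is $-V$, and its derivative in $u^2$ is $-\E|\e|^2$. Thus
\[
H'=-\DD+2u^2\bar V\,\E|\e|^2,\qquad\DD=\int\Bigl[\tfrac12|\nabla V|^2+2(V-\bar V)^2\Bigr]d\nu .
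\]
The barrier gives $\E|\e|^2\le H^2/b$. Since $u^2H=\lambda\LL<b/2$, we get $H/2\le\bar V\le H$. It also follows that
\[
\GG:=-\frac1H+\frac{2u^2}b\qquad\text{satisfies}\qquad\GG'\le-\frac{\DD}{H^2}-\frac{2u^2\bar V}{b}.
\]
Initially $\GG<0$, so $H\le1/|\GG(0)|$ at all times. Also $H$ is bounded away from zero, because $K^\nu$ is bounded and $u$ decreases. Hence, for some $c>0$,
\begin{equation}\label{eq:lyap}
\GG'\le-c\,(\DD+u^2).
\end{equation}
Finally, $dR^4/dt=4\bar V$ lies between two positive constants. So $u\to0$ and $\tau\to\infty$ as $t\to\infty$.

\subsection{Convergence}\label{sec:conv}

\begin{lemma}\label{lem:loj}
Given $g\in\R$ and $H_1,u_1>0$, there are $C,\epsilon_0>0$ and $\vartheta\in(0,1)$ such that
\[
|\GG-g|^{1-\vartheta}\le C(\DD+u^2)^{1/2}
\]
for all $(\nu,u)$ with $H\le H_1$, $|u|\le u_1$ and $|\GG-g|\le\epsilon_0$.
\end{lemma}

\begin{proof}
Fix $(\nu,u)$, and with it the function $V$ and the number $\bar V$. The $M^2$ entries of $K^\nu$ and the number $\DD$ are $\nu$-averages of continuous functions. By Carath\'eodory's theorem, some probability measure $\sum_{j\le n}\varrho_j^2\delta_{\omega_j}$ with $n=M^2+2$ has the same averages. It has the same kernel on the training set, hence the same $V$, $\bar V$, $\GG$ and $\DD$. It suffices to treat such measures.

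For them, $\GG$ is a function of $(\varrho,\omega_1,\dots,\omega_n,u)$ on a product of spheres and a line. By~\eqref{eq:barrier}, it is analytic near the compact set $\{H\le H_1,\ |u|\le u_1\}$. \L ojasiewicz's inequality~\cite{Loj} states that near any point where an analytic function $\GG$ equals $g$, we have $|\GG-g|^{1-\vartheta}\le C|\mathrm{grad}\,\GG|$ for some $C$ and $\vartheta\in(0,1)$. By compactness this holds with common constants on the part of our set where $|\GG-g|\le\epsilon_0$. The gradient of $H$ has components
\[
-2\varrho_j\bigl(V(\omega_j)-\bar V\bigr),\qquad-\varrho_j^2\nabla V(\omega_j),\qquad-2u\,\E|\e|^2 .
\]
Since $|\varrho_j|\le1$, we obtain $|\mathrm{grad}\,\GG|^2\le C(\DD+u^2)$.
\end{proof}

Apply the lemma with $g=\lim_{\tau\to\infty}\GG$. By~\eqref{eq:lyap}, for large $\tau$ and as long as $\GG>g$,
\[
-\bigl((\GG-g)^\vartheta\bigr)'\ge c'(\DD+u^2)^{1/2}.
\]
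If $\GG$ reaches $g$, then $\DD$ vanishes from that time on. In both cases $\int^\infty\sqrt\DD\,d\tau<\infty$. The right side of~\eqref{eq:weak} is at most $C_\psi\sqrt\DD$ in absolute value, so $\nu$ converges weakly to some $\nu_\infty$. By the barrier, $V\to V^{\nu_\infty}$ in $C^1(\Sp)$, and $H$ and $\bar V$ tend to $\ell(\nu_\infty)$.

\subsection{Instability of non-optimal states}

Assume that $\nu_0$ has full support and that $\nu_\infty$ is not a minimizer. By Lemma~\ref{lem:opt} and Sard's theorem, $V^{\nu_\infty}$ has a regular value $V_1$ with $\ell(\nu_\infty)<V_1<\max V^{\nu_\infty}$. Let $A=\{V^{\nu_\infty}>V_1\}$.

For $\tau$ beyond some $\tau_0$, the field $\nabla V$ points strictly into $A$ along its boundary, and $V-\bar V\ge c>0$ on $A$. The directions move by homeomorphisms of $\Sp$, so $\nu_{\tau_0}(A)>0$. By~\eqref{eq:polar},
\[
\nu_\tau(A)\ge e^{2c(\tau-\tau_0)}\nu_{\tau_0}(A),
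\]
which is impossible for a probability measure. So $\nu_\infty$ is a minimizer, and $dR^4/dt\to4\ell^*$.

It remains to treat finite width. The empirical measures converge almost surely to $\pi_0$ in $W_2$. For large $N_f$, Sections~\ref{sec:macro} and~\ref{sec:conv} therefore apply to them, with common bounds $H_1$ and $u_1$. Take $\epsilon_0$ from Lemma~\ref{lem:loj} at the level $g=-1/\ell^*$. The flow from $\pi_0$ has $\GG<g+\epsilon_0$ at some finite time, and by continuity so has the flow of width $N_f$ when $N_f$ is large. Along the latter, $\GG$ decreases to $-1/\ell(\nu_\infty)\ge g$, so the lemma applies at all later times. Since $\DD+u^2$ is integrable by~\eqref{eq:lyap}, it forces $\GG\to g$. This completes the proof of Theorem~\ref{thm:dyn}.\qed

\section{Special cases}\label{sec:special}

In this section the training inputs are i.i.d. The frozen noise is independent of them and i.i.d.\ $\N(0,\sigma^2-\varsigma^2)$, where the total variance $\sigma^2$ is fixed and $0<\varsigma\le\sigma$.

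\subsection{The free model with Gaussian inputs}

Let $\x\sim\N(0,\diag(s_1,\dots,s_D))$, with all $s_i>0$ and $D>N$, and let $f(\x)=\f^t\x$. Define a water level $\kappa>0$ and numbers $p_i$, $c_i$, $\gamma$ by
\begin{equation}\label{eq:water}
p_i=\bigl(1-\sqrt{\kappa/s_i}\bigr)_+,\qquad\sum_{i=1}^Dp_i=N,\qquad
c_i=\frac{p_i}{1-p_i},\qquad\gamma=1-\frac1N\sum_{i=1}^Dp_i^2 .
\end{equation}
Let $E_{\rm test}$ be the mean squared error, on a new noisy sample, of the ridge readout fitted with the features $F_t$ on $N-1$ new samples. It is averaged over the test point and the noise, but not over these $N-1$ inputs.

\begin{theorem}\label{thm:free}
Let $N\to\infty$, with $D$, $(s_i)$ and $\f$ depending on $N$. Assume that $\gamma\ge\gamma_0$ for a constant $\gamma_0\in(0,1)$, and that $\kappa|\f|^2=o(N)$. For any $\lambda\ge0$ and any $F_0$ of rank $D$, the limit
\[
E^*_N=\lim_{M\to\infty}\ \lim_{t\to\infty}E_{\rm test}
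\]
exists almost surely when $N$ is large, and
\[
E_N^*-\frac{\sigma^2}{\gamma}\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

The reference kernel will have a population matrix with eigenvalues proportional to $c_i=(\sqrt{s_i/\kappa}-1)_+$. It takes the square root of the input spectrum and removes the tail. We need the following estimates on this explicit ensemble, proved in Appendix~\ref{app:rmt}.

\begin{lemma}\label{lem:rmt}
Assume $\gamma\ge\gamma_0$. Let $n\in\{N-1,N\}$, let $\z_1,\dots,\z_D$ be independent standard Gaussian vectors in $\R^n$, and put $P=(\sum_ic_i\z_i\z_i^t)^{-1}$. As $N\to\infty$, $N\|P\|$ is bounded in probability, $NP_{nn}\to1$ in probability, and
\[
\Tr P\to1,\qquad N\gamma(1+c_i)^2\,\z_i^tP^2\z_i\to1\qquad\text{in $L^1$, uniformly in $i$.}
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
\emph{The limits in $t$ and $M$.} The cost depends on $\nu$ only through $\Gamma=\int\omega\omega^td\nu$, a positive semidefinite matrix of trace one. We extend it to all $\Gamma\succeq0$ by $K_B=X\Gamma X^t$. By Theorem~\ref{thm:dyn}, $F_t^tF_t/R_t^2$ tends to a minimizer $\Gamma_M$ of the cost $\ell_M$ of the training set.

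Let $\ell$ be the streaming cost with noise variance $\sigma^2$. We have $D\ge\sum_i(2p_i-p_i^2)=N(1+\gamma)\ge N+2$ for large $N$, so $\ell$ is finite on positive definite matrices. It is strictly convex where finite, because of the term $\sigma^2\E\Tr K_B^{-1}$. Hence it has a unique minimizer $\Gamma^*$ of trace one.

Now $\ell_M(\Gamma)$ is a U-statistic with mean $\ell(\Gamma)$. By the strong law and convexity, almost surely $\ell_M\to\ell$ at $\Gamma^*$ and locally uniformly on positive definite matrices. Along a subsequence with $\Gamma_M\to\Gamma$, for every $\epsilon>0$,
\[
\ell(\Gamma+\epsilon\I)=\lim\ell_M(\Gamma_M+\epsilon\I)\le\liminf\ell_M(\Gamma_M)\le\ell(\Gamma^*).
\]
Letting $\epsilon\downarrow0$ gives $\Gamma=\Gamma^*$. The matrices $\Gamma_M$ and $\Gamma^*$ have rank at least $N$, so their kernels are almost surely invertible on the new samples. Thus $E_N^*$ exists and is the test error of the $\Gamma^*$-interpolant. We may now work with streaming data and $\varsigma=\sigma$.

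\emph{The reference kernel.} Put $Z=\sum_ic_i/s_i$ and $\Gamma^\circ=\diag(c_i/s_i)/Z$. From~\eqref{eq:water},
\[
Z=\frac1\kappa\sum_ip_i(1-p_i)=\frac{N\gamma}\kappa,\qquad\frac{s_i}{(1+c_i)^2}=\min(s_i,\kappa).
\]
The columns of $X$ are $\sqrt{s_i}\,\z_i$, so $(K_B^\circ)^{-1}=ZP$, and Lemma~\ref{lem:rmt} gives $\ell^\circ\sim\sigma^2Z$. The potential $V^\circ$ is a quadratic form in $\omega$. It is diagonal, by the symmetries $\z_i\to-\z_i$, and its entries satisfy, uniformly in $i$,
\[
\sigma^2Z^2s_i\,\E[\z_i^tP^2\z_i]=(1+o(1))\,\frac{\sigma^2Z^2\min(s_i,\kappa)}{N\gamma}\le(1+o(1))\,\ell^\circ .
\]
So we can take $\eta\to0$. Also $\beta^2/\ell^\circ=O(\kappa|\f|^2/N)\to0$, hence $\delta\to0$.

\emph{The test error.} Condition on $\x_1,\dots,\x_{N-1}$ and use Lemma~\ref{lem:rmt} with $n=N-1$. The conditional second moment of $h^\circ(\x_N)$ is
\begin{equation}\label{eq:var}
\sigma^2\sum_ic_i^2\,\z_i^tP^2\z_i=\sigma^2\,\frac{1-\gamma}{\gamma}+o(1)\quad\text{in probability.}
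\end{equation}
In particular $r^\circ$ is bounded in probability. So are $v_0/m_B\sim N\|P\|$ and $v^\circ/v_0\sim1/(NP_{NN})$, by the lemma with $n=N$. Theorem~\ref{thm:split}(c) shows that $g=(\hat f-f-h^\circ)(\x_N)$ tends to zero in probability.

Under the same conditioning, $g$ is a polynomial of degree two in Gaussian variables. Its fourth moment is therefore at most $81$ times the square of its second moment. By the Paley--Zygmund inequality, $g^2$ is at least half its conditional mean with conditional probability at least $1/324$. That mean must then tend to zero in probability. Together with~\eqref{eq:var} this gives $E_N^*=\sigma^2+\sigma^2(1-\gamma)/\gamma+o(1)$.
\end{proof}

\paragraph{Power-law spectra.}
Let $(s_i)$ be a fixed nonincreasing sequence, regularly varying with index $-a<0$. Keep its first $D$ terms, where $\liminf D/N>1+2/a$, and let $|\f|$ be bounded. For the trial level $s_{\lceil xN\rceil}$, dominated convergence shows that $\frac1N\sum_ip_i$ tends to $x\int_0^1(1-u^{a/2})\,du=xa/(a+2)$. By monotonicity the true level corresponds to $x=1+2/a$, and
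\[
\frac1N\sum_ip_i^2\longrightarrow\frac{a+2}a\int_0^1(1-u^{a/2})^2du=\frac a{a+1}.
\]
Theorem~\ref{thm:free} applies and gives
\begin{equation}\label{eq:law}
E_N^*\longrightarrow(a+1)\,\sigma^2\quad\text{in probability.}
\end{equation}
For $a>1$ this is exactly one unit of noise above the value $a\sigma^2$ for fixed features in infinite dimension~\cite{Mallinar}. The spectrum $s_i=1/(i\log^2(i+1))$ overfits benignly with fixed features~\cite{BLLT}. With learned features it gives $2\sigma^2$.

\paragraph{Isotropic inputs and the condensate.}
Let $s_i=1$, $|\f|=1$ and $N/D\to\rho\in(0,1)$. Then $p_i=N/D$, and $E_N^*\to\sigma^2/(1-\rho)$. This agrees with the two-level formula of~\cite{Furt} when the fraction of strong modes tends to zero.

In fact there is exactly one strong mode. By uniqueness, $\Gamma^*$ commutes with the orthogonal maps fixing $\f$. So $\Gamma^*=c_\parallel\f\f^t+c_\perp(\I-\f\f^t)$, with $0<c_\perp\le1/(D-1)$. Write $K_B^*=c_\parallel\z\z^t+W$, where $\z=X\f$ is independent of $W$, and put $q=\z^tW^{-1}\z$. Cauchy--Schwarz gives $1/q\le\z^tW\z/|\z|^4$, hence $\E[1/q]\le1/(N-2)$. By~\eqref{eq:cs} and Jensen's inequality,
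\[
\sqrt{\ell^*}\ \ge\ \E[\e^{*t}\z]=\E\,\frac1{c_\parallel+1/q}\ \ge\ \frac1{c_\parallel+1/(N-2)} .
\]
Since $\ell^*=O(N)$, we get $c_\parallel/c_\perp\ge c\sqrt N$ for large $N$. The signal is thus an eigenvector of $\Gamma^*$, isolated far above a flat bulk.

\subsection{Two-layer networks on the sphere}

Let the inputs be uniform on the sphere of radius $\sqrt D$, and let $\|\cdot\|$ be the $L^2$ norm for this law. Fix a nonconstant analytic activation with $|\varphi|,|\varphi'|\le1$, such as $\tanh$. The reference measure $\nu^\circ$ is uniform, so $K^\circ$ is the kernel of an untrained isotropic layer.

\begin{theorem}\label{thm:net}
Let $D\to\infty$, with $M$, $N$, $\varsigma$ and $f$ depending on $D$. Assume that $M\le D^{C_0}$ for a constant $C_0$, and that
\[
\frac{N^2D\log D}{M}\to0,\qquad\frac{1+\|f\|_{\rm var}}{\varsigma^2\sqrt N}\to0 .
\]
With probability tending to one, $K^\circ$ is invertible on the whole training set, so that Theorem~\ref{thm:dyn} applies to an isotropic initialization at small enough ridge and large enough width. For every minimizer of $\ell$, and in particular for the limit of that flow,
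\[
\E\,\|\hat f-f-h^\circ\|^2\longrightarrow0\qquad\text{and}\qquad\bigl\|\E\hat f-f\bigr\|\longrightarrow0
\]
in probability over the training set.
\end{theorem}

The proof is in Appendix~\ref{app:net}. The first limit says that the root mean square error of $\hat f$ is asymptotically that of the untrained kernel on pure noise, whatever the target. Errors of such kernels in polynomial regimes are studied in~\cite{GMMM,Xiao}.

The second limit concerns the network whose readout is averaged over batches. If $\|f\|_{\rm var}$ is bounded, one may take $N\sim\log D$, $M\sim D\log^4D$ and $\varsigma^2=N^{-1/4}$, so that almost all the noise is frozen. The layer could memorize this noise, it is trained for an infinite time, and its weights are not penalized. The averaged network nevertheless converges to the signal.

\section{Discussion}

In the regimes covered here, both tendencies observed in~\cite{Furt} are present in the end state. The features align well enough that the signal makes no asymptotic contribution to the test error. Most of the loss, however, comes from fitting the noise of each batch, and the features adapt to doing this cheaply. The price depends on the architecture. An isotropic two-layer network on the sphere is already nearly optimal for that task, so learning removes the bias and leaves the effect of the noise unchanged. A free feature matrix on anisotropic data behaves as if it had discarded the weak modes that protect a fixed kernel, and~\eqref{eq:law} measures the loss.

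Several restrictions remain. We study the batch-averaged gradient flow, not its stochastic discretization, and we have no bounds on time or width. The fresh noise is used both for the barrier~\eqref{eq:barrier} and for the second inequality of~\eqref{eq:two}, so entirely frozen labels are not covered. For nonlinear neurons the condition on the ridge is severe, and analyticity excludes the ReLU. For the free model we require $N<D\le N_f$, whereas~\cite{Furt} also considers narrow layers and batches that cannot be interpolated. For narrow layers the constraint on the rank makes the limiting problem non-convex, and it would be interesting to know when the flow still finds the water-filling solution.

\appendix

\section{Random matrix estimates}\label{app:rmt}

We prove Lemma~\ref{lem:rmt} by the usual leave-one-out method~\cite{SB}. Some care is needed because the $c_i$ are bounded neither above nor below. Let $W_i=\sum_{j\ne i}c_j\z_j\z_j^t$, $P_i=W_i^{-1}$ and $q_i=\z_i^tP_i\z_i$. All estimates are uniform in $i$, and ``bounded moments'' means that each fixed moment stays bounded as $N\to\infty$.

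\emph{The variable $N\|P_i\|$ has bounded moments.} Put $u_j=\min(1,2p_j)$. Then $c_j\ge u_j/2$ and $\sum_ju_j\ge\sum_j(2p_j-p_j^2)\ge N(1+\gamma_0)$. With $k=\lfloor N(1+\gamma_0)\rfloor-1$, the vector $(u_j)_{j\ne i}$ therefore dominates a convex combination of indicators of $k$-element sets. Negative powers of the smallest eigenvalue of $\sum_ju_j\z_j\z_j^t$ are convex and nonincreasing in the weights. So the moments of $\|P_i\|$ are at most those of $2\|G^+\|^2$, where $G^+$ is the pseudo-inverse of an $n\times k$ standard Gaussian matrix. The claim follows from the tail bound~\cite[Proposition A.3]{HMT}
\[
\mathbb P\bigl(\|G^+\|\ge x\bigr)\le\Bigl(\frac{e\sqrt k}{(k-n+1)\,x}\Bigr)^{k-n+1}.
\]
Since $P\preceq P_i$, the variable $N\|P\|$ also has bounded moments.

\emph{The variable $1/q_i$ has bounded moments.} Let $\bar p^2=(1-\gamma_0)/(1-\gamma_0/2)$ and $J=\{j:p_j>\bar p\}$. Then $|J|\le N(1-\gamma_0/2)$ and $\sum_{j\notin J}c_j\le N/(1-\bar p)$. Let ${\bf w}$ be the projection of $\z_i$ on the orthogonal complement of $\{\z_j:j\in J,\ j\ne i\}$. Cauchy--Schwarz gives $|{\bf w}|^4\le q_i\,{\bf w}^tW_i{\bf w}$, that is,
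\[
\frac1{q_i}\le\frac1{|{\bf w}|^2}\sum_{j\notin J,\,j\ne i}c_j\,g_j^2,\qquad g_j=\frac{{\bf w}^t\z_j}{|{\bf w}|}.
\]
The $g_j$ are standard Gaussian and independent of ${\bf w}$, and $|{\bf w}|^2$ is chi-squared with at least $\gamma_0N/2-1$ degrees of freedom. This proves the claim.

\emph{The first trace.} Put $T=\Tr P$ and $U=N\Tr P^2$. By interlacing, $|\Tr P_i^m-\Tr P^m|\le\|P_i\|^m$ for $m=1,2$. A Gaussian quadratic form $\z^tA\z$ has variance $2\Tr A^2$. Hence
\begin{equation}\label{eq:quad}
q_i-T\to0,\qquad N\z_i^tP_i^2\z_i-U\to0\qquad\text{in }L^2 .
\end{equation}
In particular $T$ and $1/T$ are bounded in probability. The Sherman--Morrison formula gives $n=\sum_ic_i\z_i^tP\z_i=\sum_ic_iq_i/(1+c_iq_i)$. Using $\sum_ip_i=N$ and $\sum_ip_i(1-p_i)=N\gamma$, we obtain
\[
\frac{N\gamma\,|T-1|}{\max(1,T)}\ \le\ \Bigl|\sum_i\frac{c_iT}{1+c_iT}-N\Bigr|\ \le\ 1+\frac{\sum_ip_i|q_i-T|}{\min(1,T)} .
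\]
So $T\to1$ in probability. By the moment bounds, $T$ and $1/q_i$ tend to one in every $L^m$.

\emph{The second trace.} We have $\z_i^tP^2\z_i=\z_i^tP_i^2\z_i/(1+c_iq_i)^2$, and $(1+c_i)/(1+c_iq_i)$ lies between $1$ and $1/q_i$. With~\eqref{eq:quad} this gives
\[
N(1+c_i)^2\,\z_i^tP^2\z_i-U\to0\qquad\text{in }L^1 .
\]
Insert this into the identity $T=\sum_ic_i\z_i^tP^2\z_i$. Since $\sum_ic_i/(1+c_i)^2=N\gamma$, we find $\gamma U\to1$ in $L^1$, as required.

Finally, the law of $P$ is orthogonally invariant. So $P_{nn}$ has the law of $\z^tP\z/|\z|^2$ for an independent standard Gaussian vector $\z$, and $NP_{nn}\to1$ in probability.\qed

\section{Concentration on a finite training set}\label{app:net}

We prove Theorem~\ref{thm:net}. Here ${\bf E}$ is the expectation over the training set, and ``with high probability'' means with probability tending to one.

\emph{Conditioning of the reference kernel.} We use the standard expansion~\cite{GMMM}
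\[
K^\circ(\x,\x')=\sum_{k\ge0}\mu_{k,D}^2\,G_k(\x^t\x'/D).
\]
The $G_k$ are the Gegenbauer polynomials normalized by $G_k(1)=1$, each term is positive semidefinite, and $\mu_{k,D}^2$ tends to the square of the $k$th normalized Hermite coefficient $\mu_k$ of $\varphi$. Since $\varphi$ is not a polynomial, we can fix $k>2C_0$ with $\mu_k\ne0$.

By Laplace's formula, $G_k(u)$ is the mean of $(u+{\rm i}\sqrt{1-u^2}\,w)^k$, where $w$ is one coordinate of a uniform unit vector in $\R^{D-1}$. Hence $|G_k(u)|\le C(|u|+D^{-1/2})^k$. With high probability all pairs of distinct training inputs satisfy $|\x^t\x'|/D\le C\sqrt{\log D/D}$. Gershgorin's theorem then gives $K^\circ\succeq c_0\I$ on the training set, with $c_0=\mu_k^2/2$. Let $\chi_B$ be the indicator of the event $K_B^\circ\succeq c_0\I$. With high probability it equals one for all batches.

\emph{Near-optimality for the noise.} On this event, $V^\circ(\omega)$ is the U-statistic of order $N$ with kernel
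\[
\chi_B\Bigl[\bigl(\bm\xi^t(K_B^\circ)^{-1}\phi_B(\omega)\bigr)^2+\varsigma^2\bigl|(K_B^\circ)^{-1}\phi_B(\omega)\bigr|^2\Bigr].
\]
This kernel is sub-exponential with norm $O(N)$, because $|\phi_B|^2\le N$. By rotation invariance its mean $A$ does not depend on $\omega$. Averaging over $\omega$ gives $A=\sigma^2\,{\bf E}[\chi_B\Tr(K_B^\circ)^{-1}]$, which is of order $N$ since $K^\circ(\x,\x)\le1$.

A U-statistic is an average of means of $\lfloor M/N\rfloor$ independent terms, and it inherits their Chernoff bounds~\cite{Hoeffding}. Thus, for $0<u\le1$,
\[
\mathbb P\bigl(|V^\circ(\omega)-A|>Nu,\ \text{all }\chi_B=1\bigr)\le2\exp(-cu^2M/N).
\]
With high probability all $|\xi|\le D$, and then $V^\circ$ has a Lipschitz constant polynomial in $D$. A union bound over a net of $\Sp$ with $e^{CD\log D}$ points gives, with high probability,
\[
\sup_\Sp|V^\circ-A|\le CN\sqrt{ND\log D/M}=o(\sqrt N).
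\]
Since $\ell^\circ=\int V^\circ d\nu^\circ$, the cost $\ell^\circ$ is of order $N$ and we can take $\eta=o(N^{-1/2})$. Hence $\delta=O((1+\beta)/\sqrt N)=o(\varsigma^2)$.

\emph{The error on the training inputs.} Put $g=\hat f-f-h^\circ$. By~\eqref{eq:loo}, $g(\x_N)=v^\circ e_N^\circ-v^*e_N^*$ and $v^*,v^\circ\le1$. Therefore
\[
|g(\x_N)|\le|e_N^*-e_N^\circ|+|e_N^\circ|\,\min\Bigl(1,\Bigl|\frac1{v^*}-\frac1{v^\circ}\Bigr|\Bigr).
\]
By~\eqref{eq:two} and Cauchy--Schwarz,
\[
\E\,g(\x_N)^2\le C\delta+C\bigl(\delta/\varsigma^2\bigr)^{1/2}\bigl(\E|e_N^\circ|^4\bigr)^{1/2}.
\]
Since ${\bf E}\,\E[\chi_B|e_N^\circ|^4]\le3\sigma^4/c_0^4$, this tends to zero in probability. The function $g$ vanishes on $\x_1,\dots,\x_{N-1}$, and $\x_N$ is uniform on the other training inputs. So $\E\|g\|_M^2\to0$ in probability, where $\|g\|_M^2$ is the mean of $g^2$ over the training inputs.

\emph{The error on new inputs.} The variation norm of an interpolant is at most the $L^2(\nu)$ norm of its readout, and removing a sample can only decrease the latter. By Theorem~\ref{thm:split}(a),
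\[
\E\|g\|_{\rm var}^2\le3(\ell^*+\beta^2+\ell^\circ)=O(N).
\]
Hoeffding's inequality and a net show that, with high probability, the empirical and true means of $\varphi(\omega^t\x)\varphi(\omega'^t\x)$ differ by at most $C\sqrt{D\log D/M}$ for all $\omega,\omega'\in\Sp$. Integrating over $\omega$ and $\omega'$ gives
\[
\E\|g\|^2\le\E\|g\|_M^2+CN\sqrt{D\log D/M}\longrightarrow0 .
\]

\emph{The averaged network.} We have $\|\E\hat f-f\|\le(\E\|g\|^2)^{1/2}+\|\E h^\circ\|$. Let $B'$ denote the first $N-1$ samples of the batch. With high probability, $\E h^\circ$ equals the $L^2$-valued U-statistic with kernel $\chi_{B'}K^\circ(\cdot,B')(K_{B'}^\circ)^{-1}\bm\xi$. This kernel is centered, and its mean squared norm is at most ${\bf E}[\chi_{B'}\bm\xi^t(K_{B'}^\circ)^{-1}\bm\xi]\le\sigma^2N/c_0$. The same representation by independent terms bounds the mean squared norm of the U-statistic by $CN^2/M$, which tends to zero.\qed

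\end{document}
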